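\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Sharp Stepsize Limits for Gradient Tracking over Two Undirected Networks: Multi-Coalition Games and the Effect of One Entrant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mass-preserving algorithm of Lei et al.\ for open multi-coalition games mixes decision estimates over one undirected network and gradient trackers over another. Its fixed-stepsize condition is limited by the product of the two spectral gaps $a$ and $b$. This paper determines how far that dependence can be improved, between membership changes and at interior equilibria.
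For one coalition with convex $\beta$-smooth local costs, a strongly convex sum and a common stepsize $\eta$, convergence is exponential whenever $\eta\beta<\min\{1/2,\,8(a+b)-12ab\}$. Explicit graphs on $n$ agents are unstable for every $\eta\beta>(8+O(1/n))(a+b)$. Thus the sum of the gaps governs the stepsize, and the constant $8$ is optimal.
For general strongly monotone games, the intra-coalition gap need only limit the differences between stepsizes inside a coalition, and examples match the dependence of this condition on both gaps.
Finally, one payoff-irrelevant entrant with two links can shrink the stable range of $\eta\beta$ from order $1$ to order $\varepsilon/n^2$, where $\varepsilon$ is the mixing parameter. For uncoupled convex coalitions with a common stepsize on connected unweighted graphs, no membership change can do worse in order.
\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{radient} tracking allows networked agents to minimize a sum of private costs exactly with a fixed stepsize \cite{nedic}. It is also a standard tool in multi-coalition games, where each coalition minimizes the total cost of its members against the other coalitions \cite{ye,meng,zimmermann}. Such games naturally involve two networks. Decision estimates have to reach rival coalitions, whereas gradient information stays inside a coalition.

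Lei et al.\ \cite{lei} recently extended this architecture to games that agents and coalitions may enter and leave. A departing agent hands its tracking residual to its neighbors, so each coalition keeps the correct gradient sum. Their Theorem~2 gives a stepsize condition for exponential convergence between two events. Let $a$ and $b$ be the spectral gaps of the inter- and intra-coalition mixing matrices, and let $\beta$ be the smoothness constant. That condition forces $\eta_{\max}\beta<ab/4$ (Remark~\ref{rem:lei}).

Much more is known when both variables use one symmetric mixing matrix. For convex costs, the stepsize can then be chosen independently of the gap \cite{alghunaim,xu}, and exact worst-case rates have been derived \cite{tian}. These analyses use matrices with a common eigenbasis, which two different graphs generally do not have. Two graphs are allowed in the push--pull method \cite{pu} and in its recent open version \cite{tao}. Those works also cover directed graphs, and their sufficient conditions again involve a product of two gaps. None of these results shows whether the product is necessary for two undirected graphs, or whether convex costs require any dependence on the gaps.

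This paper answers both questions for the algorithm of \cite{lei}. All results concern fixed stepsizes, an interval between two events, and an equilibrium at which no constraint is active. The contributions are as follows.
\begin{enumerate}
\item For every strongly monotone game with Lipschitz local gradients, it suffices that $\eta_{\max}/a$ and $h/b$ be small, where $h$ is the spread of the stepsizes inside a coalition (Theorem~\ref{th:game}). Thus $ab$ can be replaced by $\min\{a,b\}$, and by $a$ if each coalition agrees on a stepsize. In games with at most four agents, both requirements are attained up to absolute constants (Theorem~\ref{th:gamelow}).
\item For one coalition with convex local costs and a common stepsize, the worst-case limit on $\eta\beta$ for small gaps is asymptotically $8(a+b)$ (Theorems~\ref{th:convex} and~\ref{th:eight}). The better of the two networks therefore determines the stepsize.
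\item A convex coalition that is stable for all $\eta\beta<1/2$ can become unstable for all $\eta\beta$ above order $\varepsilon/n^2$ when one payoff-irrelevant agent enters (Theorem~\ref{th:entry}). For uncoupled convex coalitions with a common stepsize on unweighted graphs, this order is the worst possible (Corollary~\ref{cor:safe}).
\end{enumerate}

The sufficient conditions are proved by small-gain and circle-criterion arguments, in the spirit of \cite{lessard,sundararajan}. The main step writes the quadratic form of two noncommuting resolvents as a scalar transfer function times a cyclic product of three inner products. Such products are called Bargmann invariants, and the Gram-determinant constraint that we use for them is known \cite{fernandes}.

Section II fixes notation. Sections III and IV recall the model and the algorithm. Section V states the results, Section VI evaluates them on an example, and Section VII concludes. The proofs are collected in the Appendix.

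\section{Preliminaries}
\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The associated inner product $\langle\cdot,\cdot\rangle$ is conjugate-linear in its first argument, and $\ii$ is the imaginary unit. We write $\one$ for the all-ones vector in $\mathbb R^n$, and set $J=\one\one^\top/n$ and $\Pi=I-J$. For a sequence $M(t)$, let $\|M\|_T^2=\sum_{t=0}^T\|M(t)\|^2$.

\subsection{Graphs}
Graphs are undirected and have edge weights in $(0,1]$. A graph is unweighted if all its weights are $1$. On $n$ vertices, the Laplacian eigenvalues lie in $[0,n]$. For a connected unweighted graph of diameter $d$, the second smallest one satisfies \cite{mohar}
\begin{equation}\label{eq:mohar}
\lambda_2\ge 4/(nd).
\end{equation}

\section{Problem formulation}
\subsection{Multi-Coalition Game Between Two Events}
Between two membership changes there are $n\ge2$ agents. They form coalitions $\mathcal V_1,\dots,\mathcal V_N$, the largest of which has $m$ members. Agent $v$ owns one coordinate of $x\in\mathbb R^n$ and has a differentiable cost $f_v(x)$. Coalition $i$ minimizes $\sum_{v\in\mathcal V_i}f_v$ over the block of coordinates owned by its members.

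For $v\in\mathcal V_i$, let $q_v(x)\in\mathbb R^n$ be the gradient of $f_v$ in block $i$, padded with zeros. The pseudo-gradient of the game is $g=\sum_vq_v$.

\subsection{Communication Mechanism}
The inter-coalition graph $\mathcal G$ contains all agents and has Laplacian $L$. Coalition $i$ also has a graph $\mathcal G_i$ on $\mathcal V_i$, and $\hat L$ is the Laplacian of the disjoint union of these graphs. For a mixing parameter $\varepsilon>0$, put
\[
A=\varepsilon L,\qquad B=\varepsilon\hat L .
\]
The gaps $a$ and $b$ are the smallest positive eigenvalues of $A$ and $B$, with $b=1$ if $B=0$.

\section{Distributed algorithm}
Agent $v$ holds an estimate $y_v$ of $x$, a tracker $s_v$ supported on its coalition's block, and a stepsize $\eta_v>0$. Let $Y$, $S$ and $Q$ have rows $y_v^\top$, $s_v^\top$ and $q_v(y_v)^\top$, and let $H=\operatorname{diag}(\eta_v)$. We count time from the first step after an event. While its projection is inactive, Algorithm~1 of \cite{lei} reads
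\begin{equation}\label{eq:alg}
\begin{aligned}
Y(t+1)&=(I-A)Y(t)-HS(t),\\
S(t+1)&=(I-B)S(t)+Q(t+1)-Q(t).
\end{aligned}
\end{equation}
By \cite[Theorem 1]{lei}, the handover of residuals guarantees
\begin{equation}\label{eq:mass}
\sum_{v\in\mathcal V_i}s_v=\sum_{v\in\mathcal V_i}q_v(y_v),\qquad i=1,\dots,N,
\end{equation}
at $t=0$, and \eqref{eq:alg} preserves this identity. A \emph{solution} always means a solution of \eqref{eq:alg} that satisfies \eqref{eq:mass}. Nothing else is assumed about earlier events.

\section{Convergence analysis}
We first treat general games, then find the exact constant for convex costs, and finally study a single entry.

\begin{assumption}\label{as:game}
Each $q_v$ is $\beta$-Lipschitz on $\mathbb R^n$. For some $\alpha>0$, $\langle g(x)-g(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{as:graph}
The graphs $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ are connected, and $\varepsilon<1/n$.
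\end{assumption}

The Nash equilibrium $x^*$ is then the unique zero of $g$, and the spectra of $A$ and $B$ lie in $[0,1]$. Define
\[
E(t)^2=\|Y(t)-\one x^{*\top}\|^2+\|S(t)\|^2 .
\]
The algorithm is called \emph{stable} if there are $C$ and $\rho<1$ such that $E(t)\le C\rho^tE(0)$ for every solution. It is called \emph{unstable} if some solution is unbounded.

\begin{remark}
Suppose that feasible sets are imposed as in \cite{lei} and that $x^*$ is interior. Stability then gives local exponential convergence of the projected algorithm. All unstable examples below are linear with $x^*=0$. By scaling, the projected algorithm has trajectories that start arbitrarily near the steady state and leave a fixed neighborhood of it. Boundary equilibria are not considered.
\end{remark}

\begin{remark}\label{rem:lei}
In the proof of \cite[Theorem 2]{lei}, the mixing rates are $\sigma=1-a$ and $\hat\sigma=1-b$. One requirement of that theorem is $4\eta_{\max}\beta<(1-\hat\sigma)(1-\sqrt{\rho(\Gamma)})$. Here $\rho(\Gamma)$ is the spectral radius of a symmetric matrix that has a diagonal entry at least $\sigma^2$. The requirement therefore implies $\eta_{\max}\beta<ab/4$.
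\end{remark}

Let $\bar\eta_i$ be the mean stepsize in coalition $i$, and put
\[
\eta_{\max}=\max_v\eta_v,\qquad h=\max_i\max_{v\in\mathcal V_i}|\eta_v-\bar\eta_i| .
\]

\begin{theorem}\label{th:game}
Under Assumptions \ref{as:game} and \ref{as:graph}, the algorithm is stable if
\begin{equation}\label{eq:cond}
\frac{2\eta_{\max}}a+\frac hb\le\frac{\alpha}{3\beta^2\sqrt{mn}} .
\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Since $h\le\eta_{\max}$, arbitrary stepsizes may scale with $\min\{a,b\}$. If $h=0$, the intra-coalition graphs disappear from the condition, however poorly they are connected. What remains is of the type known for games without coalitions \cite{bianchi}. The next theorem shows that both terms in \eqref{eq:cond} are needed.

\begin{theorem}\label{th:gamelow}
Let $0<\mu\le1/4$. There are quadratic games with at most four agents, satisfying Assumptions \ref{as:game} and \ref{as:graph} with $\alpha=\mu$ and $\beta^2=1+\mu^2$, on which the algorithm is unstable with
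\begin{enumerate}
\item $h=0$ and $2\eta_{\max}/a=8\mu$;
\item $h/b\le8\mu$ and $\eta_{\max}/a$ as small as desired, using weighted intra-coalition edges.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

For these games the right-hand side of \eqref{eq:cond} exceeds $\mu/10$. Its dependence on $\alpha/\beta^2$ and the dependence on each gap are thus sharp up to absolute constants. No such claim is made for the factor $\sqrt{mn}$.

These two examples rely on competition. We now remove competition in order to isolate the effect of having two networks.

\begin{assumption}\label{as:convex}
Each $f_v$ is convex and depends only on the block of its own coalition. All agents use the same stepsize $\eta$.
\end{assumption}
For $N=1$, this is distributed optimization with convex local costs.

\begin{theorem}\label{th:convex}
Let Assumptions \ref{as:game}--\ref{as:convex} hold. Put $b_0=b$ if $N=1$, and $b_0=0$ otherwise. The algorithm is stable if
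\begin{equation}\label{eq:K}
\eta\beta<K:=\min\bigl\{\tfrac12,\ 8(a+b_0)-12ab_0\bigr\}.
\end{equation}
If $A=B$, it is stable whenever $\eta\beta<1/2$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The last assertion is the known single-network behavior \cite{alghunaim,xu} and is included for comparison. Condition \eqref{eq:K} does not involve $\alpha$ or $n$. For $N=1$, it gives $K=1/2$ as soon as either gap is at least $1/16$.

\begin{theorem}\label{th:eight}
Let $r,\hat r$ be positive integers, let $n\ge40(r+\hat r)$ be a multiple of $8$, and let $\varepsilon<1/n$. There is one coalition of $n$ agents, with quadratic costs and two unweighted graphs, that satisfies Assumptions \ref{as:game}--\ref{as:convex} with $a=2r\varepsilon$ and $b=2\hat r\varepsilon$, and is unstable for every
\begin{equation}\label{eq:eight}
\eta\beta>8(a+b)\Bigl(1+\frac{20(r+\hat r)}n\Bigr).
\end{equation}
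\end{theorem}
\begin{proof}See the Appendix.\end{proof}

For fixed $r,\hat r$, the ratio of the bounds in \eqref{eq:K} and \eqref{eq:eight} tends to $1$ as $n\to\infty$. Hence the constant $8$ is optimal at every rational ratio $a/b$.

\begin{remark}
This also limits the rate that tuning can achieve. In the example, change the costs in the coordinate $x_1$ only, so that every agent pays $\mu x_1^2/2$ with $0<\mu\le\beta$. That coordinate has a consensual solution proportional to $(1-\eta\mu)^t$, while the others remain unstable under \eqref{eq:eight}. No common stepsize then achieves $\rho<1-12(a+b)\mu/\beta$.
\end{remark}

The two graphs in Theorem~\ref{th:eight} differ in many edges, and a designer could avoid them by using one graph for both variables. In an open game this choice cannot be maintained. A member of a new coalition relays the decision estimates of the incumbents, but not their trackers. This difference is already enough.

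\begin{theorem}\label{th:entry}
For every integer $\ell\ge6$, there is a coalition of $1000\ell$ agents, with a connected unweighted graph $\mathcal G_1$ and convex quadratic costs satisfying Assumption \ref{as:game}, for which the following holds. Let $\varepsilon<1/(1000\ell+1)$, and let $\eta$ be a common stepsize.
\begin{enumerate}
\item While the coalition is alone and $\mathcal G=\mathcal G_1$, the algorithm is stable for every $\eta\beta<1/2$.
\item Let one agent $e$ enter as a new coalition, with cost $\beta x_e^2/2$ and two suitable links in $\mathcal G$. No other link or cost changes. The algorithm is then unstable for every $\eta\beta\ge10^4\varepsilon/\ell^2$.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The constants are not optimized. The two ranges overlap for every $\ell\ge6$, because $10^4\varepsilon/\ell^2<10/\ell^3$.

\begin{corollary}\label{cor:safe}
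Under Assumptions \ref{as:game}--\ref{as:convex} with unweighted graphs, the algorithm is stable if $\eta\beta<\min\{1/2,\,32\varepsilon/n^2\}$. The order $\varepsilon/n^2$ cannot be improved, even if the two networks differ only by one agent with two links.
\end{corollary}
\begin{proof}
The expression $8(a+b_0)-12ab_0$ is affine in $b_0\in[0,1]$, so $K\ge\min\{1/2,8a\}$. By \eqref{eq:mohar}, $a\ge4\varepsilon/n^2$. Now apply Theorems \ref{th:convex} and \ref{th:entry}.
\end{proof}

\section{Numerical example}
Take the construction of Theorem~\ref{th:eight} with $n=200$, $r=\hat r=1$ and $\varepsilon=0.004$. Each graph consists of two cliques of $100$ agents joined by a perfect matching, and $a=b=0.008$. The linear coefficient of the polynomial \eqref{eq:quartic} is
\[
0.002715648-0.018336\,\eta\beta ,
\]
and the algorithm is unstable when it is negative. Table~\ref{tab} compares the resulting ranges. The entries are evaluated from the formulas and do not come from simulation. On this instance, the range of \cite{lei} is enlarged by a factor above $7900$, and the remaining room is a factor below $1.17$.

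\begin{table}[ht]\centering
\caption{Ranges of $\eta\beta$ for the 200-agent example}\label{tab}
\begin{tabular}{ll}\toprule
Statement & Range\\\midrule
Required by \cite[Theorem 2]{lei} & $\eta\beta<1.6\times10^{-5}$\\
Stable by Theorem \ref{th:convex} & $\eta\beta\le0.1272$\\
Unstable by \eqref{eq:quartic} & $\eta\beta\ge0.1482$\\
Stable if either graph carries both variables & $\eta\beta<0.5$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Between events and at interior equilibria, the stepsize of mass-preserving gradient tracking need not scale with the product of the two gaps. In general games it may scale with the smaller gap, and with the inter-coalition gap alone if each coalition uses one stepsize. For one convex coalition with a common stepsize, the worst-case limit for small gaps is asymptotically $8(a+b)/\beta$. The gap-independent range of a single network can be destroyed by one payoff-irrelevant entrant. The optimal constant for a single entrant, and the optimal dependence of \eqref{eq:cond} on the population, remain open.

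\appendix
Throughout, $E_0=E(0)$, and $C$ denotes constants that are independent of $T$ and of the initial state.

\subsection*{Common estimates}
To prove stability, it suffices to show $\|E\|_T\le CE_0$ for all $T$ and all solutions. This is Datko's argument \cite{datko}. Indeed, by time invariance the tail $W(t)=\sum_{k\ge t}E(k)^2$ then satisfies $W(t)\le C^2E(t)^2$. Hence $W(t+1)\le(1-C^{-2})W(t)$.

Let $Q^*$ have rows $q_v(x^*)^\top$, and set $X=Y-\one x^{*\top}$ and $U=Q-Q^*$. Let $\hat\Pi$ be the orthogonal projection onto the range of $B$. This range consists of the vectors with zero sum on every coalition. By \eqref{eq:mass} and $g(x^*)=0$, it contains the columns of $S-U$. So there is a unique $R=\hat\Pi R$ with $S=U-BR$, and $\|R(0)\|\le CE_0$. From \eqref{eq:alg},
\begin{equation}\label{eq:lin}
\begin{aligned}
R(t+1)&=R(t)+\hat\Pi S(t)\\
&=(I-B)R(t)+\hat\Pi U(t),\\
\Pi X(t+1)&=(I-A)\Pi X(t)-\Pi HS(t).
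\end{aligned}
\end{equation}
For $0<\lambda\le1$, the recursion $z(t+1)=(1-\lambda)z(t)+d(t)$ satisfies $\lambda\|z\|_T\le\|d\|_T+\|z(0)\|$. Applying this in eigenbases of $B$ and $A$ gives
\begin{equation}\label{eq:gain}
\begin{aligned}
\|R\|_T&\le\|U\|_T/b+CE_0,\\
\|S\|_T&\le\|U\|_T+\|BR\|_T\le2\|U\|_T+CE_0,\\
\|\Pi X\|_T&\le(2\eta_{\max}/a)\|U\|_T+CE_0 .
\end{aligned}
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th:game}]
Let $\tau$ be the left-hand side of \eqref{eq:cond}. Let $\tilde H$ be diagonal with entries $\eta_v-\bar\eta_i$ for $v\in\mathcal V_i$. Define a corrected mean and the deviation from it by
\[
\xi^\top=\tfrac1n\one^\top(X+\tilde HR),\qquad D=X-\one\xi^\top .
\]
Then $D=\Pi X-J\tilde HR$, so \eqref{eq:gain} gives
\begin{equation}\label{eq:D}
\|D\|_T\le\tau\|U\|_T+CE_0 .
\end{equation}
Put $\hat g=\sum_vq_v(y_v)=U^\top\one$. Since $\one^\top\tilde H\hat\Pi=\one^\top\tilde H$, the terms containing $\tilde H$ cancel in the update of $\xi$. By \eqref{eq:mass}, block $i$ obeys
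\begin{equation}\label{eq:xi}
\xi_i(t+1)=\xi_i(t)-\frac{\bar\eta_i}{n}\,\hat g_i(t).
\end{equation}

Each block of $\hat g$ is a sum of at most $m$ terms. Therefore
\[
\|\hat g\|\le\sqrt m\,\|U\|,\qquad\|\hat g-g(x^*+\xi)\|\le\sqrt m\,\beta\|D\| .
\]
For the same reason $g$ is $\beta\sqrt{mn}$-Lipschitz. Thus $\alpha\le\beta\sqrt{mn}$, and \eqref{eq:cond} gives $\beta\tau\le1/3$. Combining $\|U\|\le\beta(\sqrt n\|\xi\|+\|D\|)$ with \eqref{eq:D} yields
\begin{equation}\label{eq:U}
\|U\|_T\le\tfrac32\beta\sqrt n\,\|\xi\|_T+CE_0 .
\end{equation}

Let $V=\sum_in\|\xi_i\|^2/(2\bar\eta_i)$. By \eqref{eq:xi}, its increment is at most $-\langle\xi,\hat g\rangle+\eta_{\max}\|\hat g\|^2/(2n)$. Summing and using strong monotonicity,
\[
\alpha\|\xi\|_T^2\le V(0)+\sqrt m\beta\|\xi\|_T\|D\|_T+\frac{\eta_{\max}m}{2n}\|U\|_T^2 .
\]
Insert \eqref{eq:D} and \eqref{eq:U}. Since $\eta_{\max}\le\tau/2$ and $m\le\sqrt{mn}$, the coefficient of $\|\xi\|_T^2$ on the right is at most
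\[
\bigl(\tfrac32+\tfrac9{16}\bigr)\beta^2\sqrt{mn}\,\tau\le\tfrac{11}{16}\alpha .
\]
The remaining terms are at most $CE_0\|\xi\|_T+CE_0^2$. Hence $\|\xi\|_T\le CE_0$. Now \eqref{eq:U}, \eqref{eq:D} and \eqref{eq:gain} give $\|E\|_T\le CE_0$.
\end{proof}

\subsection*{Growing modes}
Define
\[
G(w)=w(wI+A)^{-1}(wI+B)^{-1}.
\]
Suppose that $\re w>0$ and that a column of $Q(t)$ equals $(1+w)^tu$. Then \eqref{eq:alg} and \eqref{eq:mass} hold in that column if the columns of $S$ and $Y$ are $(1+w)^t$ times
\begin{equation}\label{eq:mode}
s=w(wI+B)^{-1}u,\qquad y=-(wI+A)^{-1}Hs .
\end{equation}
Let the maps $q_v$ be linear. If these estimates reproduce the assumed gradients, we have a complex solution. Since $|1+w|>1$, its real or imaginary part is an unbounded real solution.

\begin{proof}[\bf Proof of Theorem \ref{th:gamelow}]
For $p,c>0$ and real $d$, the polynomial $\lambda^2+p\lambda+c+\ii d$ has a root with positive real part if $d^2>p^2c$. This follows from the quadratic formula and $2(\re\sqrt z)^2=|z|+\re z$.

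In both examples, agents $1$ and $2$ are in different coalitions and have costs
\[
f_1=\tfrac\mu2x_1^2+x_1x_2,\qquad f_2=\tfrac\mu2x_2^2-x_1x_2 .
\]
We seek a mode in which their partial derivatives in $x_1$ and $x_2$ are $(1+w)^t$ and $\ii(1+w)^t$, respectively.

1) Let there be no other agents, and let both use the stepsize $\eta$. Then $B=0$ and $h=0$. The matrix $w(w+a)(wI+A)^{-1}$ has diagonal entries $w+a/2$ and off-diagonal entries $a/2$. So \eqref{eq:mode} reproduces both gradients when
\[
w(w+a)+\eta\bigl[\mu(w+a/2)+\ii a/2\bigr]=0 .
\]
With $\eta=4\mu a$ and $w=a\lambda$, this becomes
\[
\lambda^2+(1+4\mu^2)\lambda+2\mu^2+2\mu\ii=0 .
\]
It has a root with positive real part, because $(1+4\mu^2)^2<2$.

2) Use the coalitions $\{1,3\}$ and $\{2,4\}$, with $f_3=\mu x_3^2/2$ and $f_4=\mu x_4^2/2$. Let $\mathcal G$ be complete and unweighted. Give the two intra-coalition edges the same small weight, so that $b/a$ is small. Let $\eta_3=\eta_4=16\mu b$, and at first let $\eta_1=\eta_2=0$.

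The entry of $w(wI+B)^{-1}$ between two partners is $b/(2(w+b))$. Each off-diagonal entry of $(wI+A)^{-1}$ is $a/(4w(w+a))$. With $w=b\lambda$, the mode therefore reproduces the gradients when
\[
\lambda(1+\lambda)(1+\lambda b/a)+2\mu^2+2\mu\ii=0 .
\]
At $b/a=0$ there is a root with positive real part, and it persists for all small $b/a$. So the linear iteration on the subspace \eqref{eq:mass} has an eigenvalue outside the unit circle. This remains true for small $\eta_1=\eta_2>0$. Finally, $h\le8\mu b$ and $\eta_{\max}/a=16\mu b/a$.
\end{proof}

\subsection*{Two noncommuting resolvents}
\begin{lemma}\label{lem:triple}
For complex unit vectors $e_1,e_2,e_3$, the number $\Delta=\langle e_1,e_2\rangle\langle e_2,e_3\rangle\langle e_3,e_1\rangle$ satisfies $9|\Delta|-7\re\Delta\le2$.
\end{lemma}
\begin{proof}
Let $z=|\Delta|^{1/3}\le1$. If $z\le1/2$, the left-hand side is at most $16z^3\le2$. Suppose $z\ge1/2$. The Gram determinant is nonnegative, so the arithmetic--geometric mean inequality gives $1-3z^2+2\re\Delta\ge0$. Hence
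\[
9|\Delta|-7\re\Delta-2\le\tfrac32(z-1)(2z-1)(3z+1)\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:disk}
Let $a',b'\in[0,1]$, $0<k_1\le1/2$ and $0<k_2\le a'+b'-\frac32a'b'$. For $w=e^{\ii\theta}-1\ne0$, the number $w/((w+a')(w+b'))$ lies in the closed disk with diameter $[-1/k_1,1/k_2]$.
\end{lemma}
\begin{proof}
Let $\zeta=w+a'+b'+a'b'/w$ be its reciprocal. The claim is equivalent to
\begin{equation}\label{eq:disk}
(k_1+\re\zeta)(k_2-\re\zeta)\le(\im\zeta)^2 .
\end{equation}
Put $\omega=1-\cos\theta\in(0,2]$ and $p=a'b'/2$. Since $1/w=-\frac12-\frac\ii2\cot\frac\theta2$,
\[
\re\zeta=a'+b'-p-\omega,\quad(\im\zeta)^2=\frac{(2-\omega)(\omega-p)^2}\omega .
\]
The two factors in \eqref{eq:disk} have a positive sum, so we may assume that both are positive. The first is at most $2-\omega$, because $a'+b'-p\le3/2$. The second is at most $\omega-2p\le(\omega-p)^2/\omega$. Multiplying these bounds proves \eqref{eq:disk}.
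\end{proof}

\begin{lemma}\label{lem:freq}
Under Assumption \ref{as:graph}, for $w=e^{\ii\theta}-1\ne0$ and complex $u\perp\one$,
\[
\re\langle u,G(w)u\rangle\ge-\|u\|^2/K .
\]
If $A=B$, this holds with $1/2$ in place of $K$.
\end{lemma}
\begin{proof}
Let $\|u\|=1$, $\psi=(\bar wI+A)^{-1}u$ and $\varphi=(wI+B)^{-1}u$. Both vectors are nonzero and orthogonal to $\one$. Their Rayleigh quotients thus satisfy
\[
a'=\frac{\langle\psi,A\psi\rangle}{\|\psi\|^2}\in[a,1],\qquad b'=\frac{\langle\varphi,B\varphi\rangle}{\|\varphi\|^2}\in[b_0,1].
\]
We have $\langle u,\psi\rangle=(w+a')\|\psi\|^2$ and $\langle\varphi,u\rangle=(w+b')\|\varphi\|^2$. The number $\Delta$ of the unit vectors $u,\psi/\|\psi\|,\varphi/\|\varphi\|$ is therefore $(w+a')(w+b')\langle\psi,\varphi\rangle$. This gives the identity
\[
\langle u,G(w)u\rangle=w\langle\psi,\varphi\rangle=\Delta\cdot\frac{w}{(w+a')(w+b')} .
\]

The function $a'+b'-\frac32a'b'$ is affine in each variable. It is at least $K/8$ at $(a,b_0)$, and at least $1/2$ at the other three corners of $[a,1]\times[b_0,1]$. So Lemma~\ref{lem:disk} applies with $k_1=K$ and $k_2=K/8$. Its disk has center $7/(2K)$ and radius $9/(2K)$. By Lemma~\ref{lem:triple},
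\[
\re\langle u,G(w)u\rangle\ge\frac{7\re\Delta-9|\Delta|}{2K}\ge-\frac1K .
\]

If $A=B$, then $G(w)$ is normal. Its eigenvalues on $\one^\perp$ have the form $w/(w+a')^2$ with $0<a'\le1$. Their real parts are at least $-2$, by Lemma~\ref{lem:disk} with $k_1=1/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:convex}]
If $A=B$, read $K=1/2$ throughout. Under Assumption~\ref{as:convex}, $q_v$ is the full gradient of a convex $\beta$-smooth function. Cocoercivity \cite[Theorem 2.1.5]{nesterov} gives
\begin{equation}\label{eq:coco}
\langle U,X\rangle\ge\|U\|^2/\beta .
\end{equation}
We bound the sum of the left-hand side over time in two parts.

First, $JS=JU$, so $JX(t+1)=JX(t)-\eta JU(t)$. Telescoping $\|JX\|^2$ gives
\[
\sum_{t=0}^T\langle JU,JX\rangle\le\frac\eta2\|JU\|_T^2+CE_0^2 .
\]
Second, \eqref{eq:lin} and $\Pi S=\Pi U-BR$ form an exponentially stable causal linear system from $\Pi U$ to $\Pi X$. Its frequency response is $-\eta G(e^{\ii\theta}-1)$ on $\one^\perp$, and its free response has $\|\cdot\|_T$-norm at most $CE_0$. Truncate the input after time $T$, which does not change the output up to time $T$. Parseval's identity and Lemma~\ref{lem:freq}, applied to each column, give
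\[
\sum_{t=0}^T\langle\Pi U,\Pi X\rangle\le\frac\eta K\|\Pi U\|_T^2+CE_0\|U\|_T .
\]

Add the two bounds and use \eqref{eq:coco} and $1/2\le1/K$:
\[
\Bigl(\frac1\beta-\frac\eta K\Bigr)\|U\|_T^2\le CE_0\|U\|_T+CE_0^2 .
\]
Thus $\|U\|_T\le CE_0$. By \eqref{eq:gain}, the same holds for $S$ and $\Pi X$. For the mean $\bar x=X^\top\one/n$, strong monotonicity gives
\[
\alpha\|\bar x\|\le\|g(x^*+\bar x)\|\le\sqrt m\,(\|U\|+\beta\|\Pi X\|).
\]
Hence $\|E\|_T\le CE_0$.
\end{proof}

\subsection*{The convex constructions}
Both constructions select a nonempty set $\mathcal W\subseteq\mathcal V_1$. Each agent in $\mathcal W$ has the cost $\frac\beta2\sum_{j\in\mathcal V_1}x_j^2$, and the other members of $\mathcal V_1$ have zero cost. These costs are convex and $\beta$-smooth, and their sum is strongly convex in the coalition's block.

\begin{lemma}\label{lem:mode}
Let $u\ne0$ be a real vector supported on $\mathcal W$, and put $\gamma(w)=u^\top G(w)u/\|u\|^2$. Suppose that $\re w>0$, that $G(w)u$ agrees on $\mathcal W$ with a multiple of $u$, and that $1+\eta\beta\gamma(w)=0$. Then the algorithm is unstable.
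\end{lemma}
\begin{proof}
The multiple must be $\gamma(w)$. Use \eqref{eq:mode} in one column of the first block, and set the other columns to zero. The estimates $y=-\eta G(w)u$ produce the gradients $-\eta\beta\gamma(w)u=u$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:eight}]
Write $n=8k$. Split the agents into groups $M_+,M_-$ of size $3k$ and $W_+,W_-$ of size $k$, and let $\mathcal W=W_+\cup W_-$.
\begin{itemize}
\item The graph $\mathcal G$ has the cliques $M_+\cup W_+$ and $M_-\cup W_-$. It also has $r$-regular bipartite graphs between $M_+$ and $M_-$, and between $W_+$ and $W_-$.
\item The graph $\mathcal G_1$ has the cliques $M_+\cup W_-$ and $M_-\cup W_+$. It has $\hat r$-regular bipartite graphs between the same two pairs of groups.
\end{itemize}
The bipartite graphs exist because $r,\hat r\le k$.

Let $\psi$ equal $\pm1/\sqrt n$ on the two cliques of $\mathcal G$, with the positive sign on $M_+$. Define $\varphi$ in the same way for $\mathcal G_1$. Then $L\psi=2r\psi$. On the orthogonal complement of $\one$ and $\psi$, the cliques give $L\succeq4kI$. Hence $a=2r\varepsilon$, and likewise $b=2\hat r\varepsilon$.

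Consider the vectors that are constant on each group and take opposite values on $M_\pm$ and on $W_\pm$. They form a plane that is invariant under $A$ and $B$. With $F=4k\varepsilon$, on this plane
\[
(wI+A)^{-1}=\frac{(w+a)I+F\psi\psi^\top}{(w+a)(w+a+F)} ,
\]
and the same formula holds for $B$ with $b$ and $\varphi$.

Let $u$ equal $\pm1/\sqrt{2k}$ on $W_\pm$ and vanish elsewhere. Every vector in the complexified plane agrees on $\mathcal W$ with a multiple of $u$. Moreover,
\[
u^\top\psi=\tfrac12,\qquad\psi^\top\varphi=\tfrac12,\qquad\varphi^\top u=-\tfrac12 .
\]
The product $-1/8$ is a case of equality in Lemma~\ref{lem:triple}. It follows that $\gamma(w)=wP_1(w)/P_2(w)$, where
\begin{align*}
P_1(w)&=(w+a)(w+b)+\tfrac F4(2w+a+b)-\tfrac{F^2}8,\\
P_2(w)&=(w+a)(w+b)(w+a+F)(w+b+F).
\end{align*}
By Lemma~\ref{lem:mode}, it suffices that the monic real quartic
\begin{equation}\label{eq:quartic}
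P_2(w)+\eta\beta\,wP_1(w)
\end{equation}
have a root with positive real part. A monic real polynomial without such a root is a product of linear and quadratic factors with nonnegative coefficients. So it suffices that the linear coefficient $P_2'(0)+\eta\beta P_1(0)$ be negative.

Put $\delta=(a+b)/F=4(r+\hat r)/n\le1/10$. Using $ab\le(a+b)^2/4$,
\begin{align*}
P_2'(0)&=(a+b)(a+F)(b+F)+ab(a+b+2F)\\
&\le(a+b)F^2(1+\delta/2)(1+\delta),\\
-P_1(0)&\ge\tfrac18F^2(1-2\delta-2\delta^2)>0 .
\end{align*}
For $\delta\le1/10$ we have $(1+\delta/2)(1+\delta)\le(1+5\delta)(1-2\delta-2\delta^2)$. The coefficient is therefore negative if $\eta\beta>8(a+b)(1+5\delta)$, which is \eqref{eq:eight}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:entry}]
To build $\mathcal G_1$, start with a cycle on the integers modulo $12\ell$. Attach $\ell$ leaves to each of the vertices $0$ and $6\ell$. These leaves form $\mathcal W$. Attach $493\ell$ leaves, called passive, to each of $2\ell$ and $8\ell$. There are $1000\ell$ agents in total. Part 1) is the case $A=B$ of Theorem~\ref{th:convex}.

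Link the entrant to the cycle vertices $\ell$ and $7\ell$. From now on, $L$ and $\hat L$ are the Laplacians after the entry, so the entrant is isolated in $\hat L$. Let $u$ equal $1$ on the leaves at $0$, equal $-1$ on the leaves at $6\ell$, and vanish elsewhere.

Both Laplacians commute with permutations of the leaves at any one vertex. They also commute with the half-turn $j\mapsto j+6\ell$, which carries the leaves along, fixes the entrant and changes the sign of $u$. Hence $G(w)u$ agrees on $\mathcal W$ with a multiple of $u$.

\emph{Step 1: the two potentials of $u$.}
Let $\Lambda(j)=(3\ell-|j|)/2$ for $|j|\le6\ell$, extended periodically. The Laplacian of the cycle maps $\Lambda$ to the vector with entry $1$ at $0$, entry $-1$ at $6\ell$, and zeros elsewhere. Put $c=2\ell/(3\ell+2)\in[3/5,2/3]$. On the cycle, define
\[
\varphi(j)=\ell\Lambda(j),\qquad\psi(j)=\ell\bigl(\Lambda(j)-c\Lambda(j-\ell)\bigr).
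\]
At a leaf $v$, let each function equal its value at the neighbor of $v$ plus $u_v$. At the entrant, let both vanish.

Direct substitution gives $\hat L\varphi=u$. Since $\psi(\ell)=c\ell=-\psi(7\ell)$, the two new links cancel the contribution of $-c\ell\Lambda(j-\ell)$, and $L\psi=u$. Both vectors change sign under the half-turn. They are therefore orthogonal to the kernels of their Laplacians.

\emph{Step 2: the potentials are negatively correlated.}
On the passive leaves at $2\ell$,
\[
\varphi=\ell^2/2,\qquad\psi=\ell^2(1/2-c)\in[-\ell^2/6,-\ell^2/10].
\]
At $8\ell$ both signs are reversed. So the entrant reverses the sign of the potential on all $986\ell$ passive leaves.

On the cycle, $\psi$ is piecewise linear, with values $\pm\ell^2(3/2-c)$ and $\pm c\ell$ at its breakpoints. Thus $|\psi|\le\ell^2$ and $|\varphi|\le2\ell^2$ on the other $14\ell$ members of the coalition. Consequently
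\begin{align*}
\psi^\top\varphi&\le(28-986/20)\ell^5\le-21\ell^5,\\
\|\psi\|\|\varphi\|&\le\sqrt{(14+986/36)(56+986/4)}\;\ell^5\le112\ell^5 .
\end{align*}

\emph{Step 3: a real growing mode.}
The graphs $\mathcal G$ and $\mathcal G_1$ have at most $1001\ell$ vertices and diameter at most $7\ell$. By \eqref{eq:mohar}, the positive eigenvalues of $L$ and $\hat L$ are at least $\lambda_*=1/(2000\ell^2)$.

For $\lambda>0$, let $\psi_\lambda=(\lambda I+L)^{-1}u$ and $\varphi_\lambda=(\lambda I+\hat L)^{-1}u$. Expanding in eigenvectors gives
\[
\|\psi_\lambda\|\le\|\psi\|,\qquad\|\psi_\lambda-\psi\|\le(\lambda/\lambda_*)\|\psi\| ,
\]
and the same bounds for $\varphi$. At $\lambda_0=\lambda_*/25$, it follows that
\[
\psi_{\lambda_0}^\top\varphi_{\lambda_0}\le\bigl(-21+\tfrac2{25}\cdot112\bigr)\ell^5\le-10\ell^5 .
\]
Since $\|u\|^2=2\ell$, we have $\gamma(\varepsilon\lambda)=\lambda\,\psi_\lambda^\top\varphi_\lambda/(2\ell\varepsilon)$. This function is continuous for $\lambda>0$ and tends to $0$ as $\lambda\downarrow0$. Furthermore,
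\[
\gamma(\varepsilon\lambda_0)\le-\frac{\ell^2}{10^4\varepsilon}.
\]
For every $\eta\beta\ge10^4\varepsilon/\ell^2$, the function $1+\eta\beta\gamma$ therefore has a zero in $(0,\varepsilon\lambda_0]$. Lemma~\ref{lem:mode} proves part 2).
\end{proof}

\end{document}
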